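# On the Length of the Central Path towards Bang-Bang, Singular, and Chattering Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central path of interior point methods in function space is studied for optimal control problems with box constraints on the controls and without state constraints. The controls enter linearly, through $q$ integrators; the case $q=1$ covers general single-input control-affine systems. A bounded path is shown to converge, with the controls converging in $L_2$, if the linearized boundary conditions are uniformly surjective and the barrier Hessian is uniformly coercive in a weak norm, that of the $q$-fold integrated control. Nothing is assumed about the number or the sequence of arcs. If the limit also satisfies a pointwise nondegeneracy condition, the derivative of the path with respect to the duality gap parameter $\mu$ is $O(\mu^{\theta-1})$ with an explicit $\theta>0$, so that the path has finite length. For a single control the exponent is $\theta=1/(8q-2)$ and cannot be improved, and without nondegeneracy the length can be infinite. For fixed initial and free terminal state, existence and local uniqueness of the path are derived from second order conditions at the limit point alone.

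**Keywords:** interior point methods in function space, central path, singular arcs, chattering

**MSC (2020):** 49M15, 49K15, 49K40, 90C51

**Contents.** 1 Introduction · 2 Continuation up to the Limit Point · 3 Length of the Central Path · 4 Existence and Local Uniqueness · 5 Examples · Conclusion · References · Appendix

## 1 Introduction

Optimal controls that enter a problem linearly are composed of bang arcs and singular arcs, and they may switch infinitely often in finite time (see Zelikin and Borisov [17]). Indirect methods need this structure as an input. Interior point methods in function space try to find it by following the *central path* $v(\mu)$ as the duality gap parameter $\mu$ tends to zero. To justify this approach one has to know whether the path has a limit, and how fast it moves near that limit.

For control constrained problems with linear controls, Weiser and Deuflhard [16, Theorem 2.8] continue the path to a KKT point by proving $\|v'(\mu)\|_{V_2}\le \mathrm{const}\,\mu^{-1/2}$. Here $V_2$ is a Hilbert space in which the controls carry the $L_2$-norm. They assume that a modified Hessian is uniformly coercive in that norm. This is a severe restriction when the controls are linear. We show in the Appendix that, for the box constrained problems considered here, it forces the limit control to be *constant*.

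Later quantitative results rest on a strengthened Legendre-Clebsch condition or a strongly convex control cost (see Weiser [15], Schiela [13], and Alvarez, Bolte, Bonnans, and Silva [2]). Malisani [10, 11] does not assume strong convexity and admits state constraints, but his statements concern subsequences and contain no rates. Azmi and De Marchi [4] study approximate KKT conditions and iteration counts for a nonconvex barrier method. For Tikhonov regularization, rates are known under a bound on the measure of the set where the switching function is small (Wachsmuth and Wachsmuth [14]); imposed on the whole domain, this bound excludes singular arcs. For chattering controls, Caponigro, Ghezzi, Piccoli, and Trélat [5] obtain rates for the cost under a total variation penalty. We are not aware of an earlier bound on the length of the central path in the presence of singular arcs.

The present paper treats $m$ box constrained controls acting through $q$ integrators, without state constraints. It has four results.

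1. A bounded central path converges in $V_2$ under a uniform surjectivity condition and uniform coercivity in the norm of the *$q$-fold integrated* control (Theorem 2.5). For this problem class, both conditions follow from those of [16].
2. If, moreover, the limit is nondegenerate in the sense of Definition 3.1, then $\|v'(\mu)\|_{V_2}\le\mathrm{const}\,\mu^{\theta-1}$ with an explicit $\theta=\theta(m,q)>0$. This is the main result (Theorem 3.5). Singular arcs and accumulating switching points are admitted.
3. For fixed initial and free terminal state, second order conditions at a KKT point yield a locally unique path that satisfies the two uniform conditions (Theorem 4.2).
4. For $m=1$ and every $q$, the exponent $\theta=1/(8q-2)$ is attained. Without nondegeneracy the length can be infinite (Proposition 5.1).

The weak norm goes back to the transformation of Goh [8] and is standard in second order conditions (see Aronna, Bonnans, Dmitruk, and Lotito [3]). The switching point terms in Section 4 are those of Agrachev, Stefani, and Zezza [1] and Maurer and Osmolovskii [12]. From [16] we take the plan of estimating $v'$ by splitting the constraints. The new ingredient is Lemma 3.3, which *derives* a measure bound of the type assumed in [14], uniformly in $\mu$, outside intervals that approximate the singular arcs. Its proof uses the scaling familiar from Fuller's problem [17].

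Section 2 contains the setting, a tangent estimate, and the convergence proof. Section 3 bounds the length, Section 4 constructs the path, and Section 5 gives examples.

## 2 Continuation up to the Limit Point

### 2.1 Setting

Let $m,q\ge1$. The control is $u(t)\in\mathbb R^m$. The state is $y=(\xi,\zeta)$ with $\xi(t)\in\mathbb R^n$ and $\zeta=(z,\dot z,\dots,z^{(q-1)})$, $z(t)\in\mathbb R^m$. For $C^\infty$ data we consider

$$
\begin{gathered}
\min\ \Phi(y(0),y(1))+\int_0^1 f(t,\xi,z)\,dt\qquad\text{subject to}\\
\dot\xi=a(t,\xi,z),\quad z^{(q)}=u,\quad r(y(0),y(1))=0\in\mathbb R^{n_r},\quad -1\le u_i\le1 .
\end{gathered}\tag{2.1}
$$

**Remark 2.1.** A Mayer problem for $\dot y=a_0(y)+\sum u_ia_i(y)$ with commuting complete fields $a_1,\dots,a_m$ takes the form (2.1) with $q=1$ under the classical substitution $y=\exp(\sum z_ia_i)(\xi)$, $\dot z=u$, $z(0)=0$. The barrier term is unchanged. For $m=1$ commutativity is automatic, completeness is obtained by a cutoff outside a bounded set, and a running cost affine in $u$ is absorbed by an additional state. Larger values of $q$ accommodate singular arcs of order $q$.

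Let $H=f+p\cdot a$ and $\ell=\Phi+\nu\cdot r$. The adjoint $\lambda=(p,\pi_0,\dots,\pi_{q-1})$ satisfies

$$
-\dot p=H_\xi,\quad-\dot\pi_0=H_z,\quad-\dot\pi_j=\pi_{j-1}\ \ (0<j<q),\quad(-\lambda(0),\lambda(1))=\nabla\ell(y(0),y(1)).\tag{2.2}
$$

The *switching function* is $\sigma=\pi_{q-1}$. Scalar functions, products, and quotients of vectors are taken componentwise, and a dot between vectors denotes the inner product. With the slacks $w^\pm=1\mp u$, the remaining conditions are

$$
\sigma+\eta^+-\eta^-=0,\qquad w^\pm\eta^\pm=\mu,\qquad w^\pm,\eta^\pm\ge0.\tag{2.3}
$$

A feasible point with multipliers, $v=(u,y,\lambda,\nu,\eta,w)$, satisfying (2.2) and (2.3) is a *central point* if $\mu>0$ and a *KKT point* if $\mu=0$. As in [16], the space $V_p$ measures $y$ in $W^1_p$ and the other functions in $L_p$. We also use the seminorm

$$
[v]=\|z\|_2+|y(0)|+|y(1)|+\|\xi\|_\infty+\|\lambda\|_\infty+|\nu|+\|\eta\|_\infty .
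$$

A *bounded central path* is a family of central points $v(\mu)$, $0<\mu\le\mu_0\le1$, that is continuous and bounded in $V_\infty$. We write $A\lesssim B$ if $A\le\mathrm{const}\,B$ with a constant independent of $\mu$, and $A\approx B$ if also $B\lesssim A$.

For $\mu>0$, solving (2.3) gives

$$
u=-\varphi(\sigma/\mu),\qquad\varphi(x)=\frac{x}{1+\sqrt{1+x^2}},\qquad 2\eta^\pm=\mu+\sqrt{\mu^2+\sigma^2}\mp\sigma.\tag{2.4}
$$

The weight $\omega=\mu^{-1}\varphi'(\sigma/\mu)$ satisfies $1/\omega=\eta^+/w^++\eta^-/w^-$. Elementary estimates show that

$$
\frac{\mu}{2(\mu^2+\sigma_i^2)}\le\omega_i\le\frac{\mu}{\mu^2+\sigma_i^2},\qquad|u_i+\operatorname{sign}\sigma_i|\le\frac{\mu}{|\sigma_i|}.\tag{2.5}
$$

The function $\varphi$ is bounded and Lipschitz, and $\varphi'>0$. Hence, for vectors $\psi$ in a bounded set and all vectors $x$,

$$
|x|\,|\varphi(\psi+x)-\varphi(\psi)|\lesssim\min(|x|,|x|^2)\lesssim x\cdot(\varphi(\psi+x)-\varphi(\psi)).\tag{2.6}
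$$

By (2.2) we have $(-1)^q\sigma^{(q)}=H_z$. Differentiating $q$ more times yields

$$
(-1)^q\sigma^{(2q)}=Ru+G,\qquad R=H_{zz}.\tag{2.7}
$$

Here $R$, $G$, and $\sigma^{(j)}$ for $j<2q$ are smooth functions of $(t,y,\lambda)$. Along a bounded central path they are therefore bounded and Lipschitz in $t$, uniformly in $\mu$.

A *variation* $\delta x=(\delta u,\delta y)$ is a solution of the linearized differential equations with $\delta u\in L_2$. We write $r'\delta x$ for its linearized boundary residual and set

$$
|\delta x|_*^2=\|\delta z\|_2^2+|\delta y(0)|^2+|\delta y(1)|^2,\qquad\|\delta x\|_\mu^2=|\delta x|_*^2+\|\omega^{-1/2}\delta u\|_2^2 .
$$

The Hessians of the Lagrangian and of the barrier problem are the symmetric forms given by

$$
\begin{aligned}
Q(\delta x,\delta x)&=\ell''(\delta y(0),\delta y(1))^2+\int_0^1\partial^2_{(\xi,z)}H\,(\delta\xi,\delta z)^2\,dt,\\
B(\delta x,\delta x)&=Q(\delta x,\delta x)+\|\omega^{-1/2}\delta u\|_2^2 .
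\end{aligned}
$$

Since $\|\delta\xi\|_\infty\lesssim|\delta x|_*$, the form $Q$ is bounded with respect to $|\cdot|_*$.

In Sections 2 and 3, $v(\mu)$ is a bounded central path that satisfies the following conditions with constants $\alpha,\beta>0$ independent of $\mu$.

- **(A1)** For every $b\in\mathbb R^{n_r}$ there is a variation with $r'\delta x=b$ and $\|\delta x\|_\mu\le\beta|b|$.
- **(A2)** $B(\delta x,\delta x)\ge\alpha|\delta x|_*^2$ for all variations with $r'\delta x=0$.

Because $Q$ is bounded, (A2) implies $B(\delta x,\delta x)\gtrsim\|\delta x\|_\mu^2$ for these variations.

### 2.2 The Tangent

A hat denotes the derivative $\mu\,d/d\mu$, so that $\hat v=\mu v'(\mu)$. Every splitting of the switching function into three parts gives a bound for $\hat v$.

**Lemma 2.2.** *The path is smooth. Suppose that*

$$
\sigma=k/\omega+\Sigma+e,\qquad k,e\in L_2,\quad\Sigma\in C_c^\infty(0,1),\tag{2.8}
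$$

*and put $M=\|k\|_1+\|\Sigma^{(q)}\|_2+\|\omega^{1/2}e\|_2$. Then*

$$
[\hat v]\lesssim M+\mu,\qquad\|\hat v\|_{V_2}\lesssim(1+\|\omega\|_\infty^{1/2})M+\|k\|_2+\mu.\tag{2.9}
$$

*Proof.* Let $\hat x$ be any variation, and let $\hat\lambda,\hat\nu$ solve the corresponding linearization of (2.2). Integrating the time derivative of $\hat\lambda\cdot\delta y$ gives

$$
\int_0^1\hat\sigma\cdot\delta u\,dt=Q(\hat x,\delta x)+\hat\nu\cdot r'\delta x\quad\text{for all variations }\delta x.\tag{2.10}
$$

After insertion of (2.4), central points are the solutions of a smooth boundary value problem whose shooting system is square. A solution of the homogeneous linearized problem has $\hat\sigma=-\hat u/\omega$ and $r'\hat x=0$. Then (2.10) and (A2) give $\hat x=0$, (A1) gives $\hat\nu=0$, and (2.2) gives $\hat\lambda=0$. The path is thus smooth by the implicit function theorem.

Its tangent satisfies $\hat u=-\omega(\hat\sigma-\sigma)$ and $r'\hat x=0$. Let $x_k$ be the variation with control $k$ and zero initial value, so that $|x_k|_*\lesssim\|k\|_1$. For $d=\hat x-x_k$, equations (2.8) and (2.10) yield

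$$
B(d,\delta x)+\hat\nu\cdot r'\delta x=(-1)^q\int_0^1\Sigma^{(q)}\cdot\delta z\,dt+\int_0^1e\cdot\delta u\,dt-Q(x_k,\delta x).
$$

The right hand side is $O(M\|\delta x\|_\mu)$, and $|r'd|\lesssim M$. By (A1) there is a variation $d_1$ with $r'd_1=r'd$ and $\|d_1\|_\mu\lesssim M$. Testing with $d-d_1$ gives $\|d\|_\mu\lesssim M$. Testing with the variation that (A1) assigns to $b=\hat\nu$ gives $|\hat\nu|\lesssim M$.

It follows that $|\hat x|_*\lesssim M$ and $\|\hat u-k\|_2\lesssim\|\omega\|_\infty^{1/2}M$. The linearized differential equations give $\|\hat\xi\|_\infty+\|\hat\lambda\|_\infty\lesssim M$ and $\|\hat y\|_{W_2^1}\lesssim M+\|\hat u\|_2$. Finally, $|\hat\eta|\lesssim\mu+|\hat\sigma|$ by (2.4). □

**Corollary 2.3.** *There is a KKT point $v^*$ with $[v(\mu)-v^*]\lesssim\mu^{1/2}$. As $\mu\to0$, the controls converge weakly\* in $L_\infty$, while $y$, $R$, $G$, and $\sigma^{(j)}$ for $j<2q$ converge uniformly. Moreover,*

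$$
\|v'(\mu)\|_{V_2}\lesssim\mu^{-1/2}(1+\|\omega\|_\infty^{1/2})\lesssim\mu^{-1}.\tag{2.11}
$$

*Proof.* Take $k=\Sigma=0$ and $e=\sigma$. Then $M\lesssim\mu^{1/2}$ by (2.5). This proves (2.11) and the integrable bound $[v'(\mu)]\lesssim\mu^{-1/2}$. Since $z$ converges in $L_2$ and $\zeta$ is bounded in $W^1_\infty$, $\zeta$ converges uniformly and $u$ converges weakly\*. We may therefore pass to the limit in (2.1)–(2.3), using the uniform convergence of $\eta$ in the products $w^\pm\eta^\pm$. □

Quantities belonging to $v^*$ carry a star. Subscripts $F\subset\{1,\dots,m\}$ select components.

### 2.3 Convergence of the Controls

We call $t_0\in(0,1)$ *regular* if it is a Lebesgue point of $u^*$ and if, for $F=\{i:|u_i^*(t_0)|<1\}$, all derivatives of $\sigma_F^*$ of orders $0,\dots,2q$ vanish at $t_0$. Almost every point is regular. Indeed, $\sigma_i^*=0$ almost everywhere on $\{|u_i^*|<1\}$, and the derivative of a Lipschitz function vanishes almost everywhere on its zero set.

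The next lemma shows that (A1) and (A2) contain a generalized Legendre-Clebsch condition.

**Lemma 2.4.** *At a regular point $t_0$ with $F\ne\emptyset$, the matrix $R^*_{FF}(t_0)$ is positive definite.*

*Proof.* Fix a unit vector $c\in\mathbb R^F$, a function $S\in C_c^\infty(0,1)$ with $\|S\|_2=1$, and $\vartheta\in(0,1)$. Divide $[0,1]$ into $N$ equal cells.

If $N$ is large, then for any choice of one point $s_j$ in each cell there is a spline $\tilde S$ supported in $[0,1]$ with

$$
\tilde S^{(q)}=\sum_jb_j\delta_{s_j},\qquad\sum_j|b_j|\lesssim1,\qquad\|\tilde S-S\|_2\le\vartheta .
$$

To see this, let $b_j$ be the integral of $S^{(q)}$ over the $j$-th cell. The moments $\sum b_js_j^l$, $l<q$, are $O(1/N)$. They can be made zero by changing $q$ coefficients at well separated points by $O(1/N)$. The $q$-fold primitive of the resulting measure is supported in $[0,1]$ and differs from $S$ by $O(1/N)$.

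Fix such an $N$ and transfer the cells to $[t_0,t_0+L]$. We take first $L$ small and then $\mu$ small depending on $L$. For $i\in F$, the mean of $u_i(\mu)$ over each cell is close to $u_i^*(t_0)$. By (2.4), each cell thus contains a point $t_{ij}$ with $|\sigma_i(t_{ij})|\lesssim\mu$. By regularity,

$$
m_L:=L^{2q}+\max_{[t_0,t_0+2L]}|\dot\sigma_F^*|=o(L^{2q-1}),
$$

and $|\dot\sigma_F|\le m_L$ on this interval. Hence $\omega_i\gtrsim1/\mu$ on $[t_{ij},t_{ij}+d]$, where $d=\mu/m_L$.

For $i\in F$, let $\tilde S_i$ be the spline with knots $(t_{ij}-t_0)/L$, and let $\delta z_i(t)$ be the mean of $c_i\tilde S_i((\cdot-t_0)/L)$ over $[t-d,t]$. Put $\delta z_i=0$ for $i\notin F$, and $\delta y(0)=0$. Then $\delta u_i=c_iL^{1-q}d^{-1}\sum_jb_j1_{[t_{ij},t_{ij}+d]}$, and so

$$
\|\omega^{-1/2}\delta u\|_2^2\lesssim L^{2-2q}\mu/d=o(L),\qquad\|\delta z_F-cS((\cdot-t_0)/L)\|_2\le2\vartheta L^{1/2}.
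$$

Furthermore, $\delta\zeta(1)=0$ and $\|\delta\xi\|_\infty\lesssim\|\delta z\|_1\lesssim L$. By (A1), a correction of norm $\|\cdot\|_\mu=O(L)$ removes the boundary residual. Applying (A2) to the corrected variation and dividing by $L$, we find

$$
\alpha\le c\cdot R^*_{FF}(t_0)c+O(\vartheta)+o(1).
$$

Let $L\to0$ and then $\vartheta\to0$. □

**Theorem 2.5.** *A bounded central path of (2.1) that satisfies (A1) and (A2) extends continuously in $V_2$ to the KKT point $v(0)=v^*$.*

*Proof.* By Corollary 2.3 it suffices to prove $u(\mu)\to u^*$ in $L_1$. We claim that at every regular point

$$
\lim_{L\to0}\ \limsup_{\mu\to0}\ \frac1{2L}\int_{t_0-L}^{t_0+L}|u(\mu)-u^*(t_0)|\,dt=0.\tag{2.12}
$$

By the Lebesgue differentiation theorem, (2.12) forces every weak\* limit of $|u(\mu)-u^*|$ to vanish, which proves the theorem.

For $i\notin F$, the quantity $|u_i-u_i^*(t_0)|$ is affine in $u_i\in[-1,1]$. So (2.12) holds for these components by weak convergence. For the others, put $P=R^*_{FF}(t_0)^{-1}$, $\psi=-\varphi^{-1}(u_F^*(t_0))$, and $\rho=\sigma_F-\mu\psi$. Since $(R^*u^*+G^*)_F(t_0)=0$, equation (2.7) becomes

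$$
(-1)^qP\rho^{(2q)}=-\Delta+b,\qquad\Delta=\varphi(\psi+\rho/\mu)-\varphi(\psi)=u_F^*(t_0)-u_F,
$$

where

$$
|b|\lesssim\sum_{i\notin F}|u_i-u_i^*(t_0)|+|R-R^*(t_0)|+|G-G^*(t_0)|.
$$

In the iterated limit of (2.12), the mean of $|b|$ and the maximum of $|\rho|/L^{2q}$ over $[t_0-2L,t_0+2L]$ both tend to zero.

The first step is a decay estimate of the Caccioppoli type used in elliptic regularity theory (see Giaquinta [7]). Given $\vartheta\in(0,1)$, we show that there is $\kappa>0$ with the following property:

> If $|\rho|\le\kappa h^{2q}$ on $[t-h,t+h]$, the mean of $|b|$ over this interval is at most $\kappa$, and $\kappa h^{2q}\ge\vartheta\mu$, then $|\rho|\le\kappa(h/2)^{2q}$ on $[t-h/2,t+h/2]$.

Put $g(s)=\rho(t+hs)/(\kappa h^{2q})$ for $|s|\le1$. Then $|g|\le1$ and $(-1)^q\kappa Pg^{(2q)}=-\Delta+b$, and (2.6) gives $g\cdot\Delta\gtrsim\vartheta|g|^2$. Let $\chi\in C_c^\infty(-1,1)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Integration by parts gives the interpolation inequalities

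$$
\int\chi^{2j}|g^{(j)}|^2\le\epsilon\int\chi^{2q}|g^{(q)}|^2+\mathrm{const}(\epsilon)\int|g|^2\qquad(j<q,\ \epsilon>0).
$$

Test the equation with $\chi^{2q}g$, integrate by parts $q$ times, and absorb the lower order terms by these inequalities. Since $P$ is positive definite,

$$
\kappa\int\chi^{2q}|g^{(q)}|^2+\vartheta\int\chi^{2q}|g|^2\lesssim\kappa .
$$

On $[-\frac12,\frac12]$ the function $g$ is therefore bounded in $W_2^q$ and satisfies $\|g\|_2^2\lesssim\kappa/\vartheta$. For small $\kappa$ this implies $|g|\le4^{-q}$ there, as required.

In the second step, consider $t\in[t_0-L,t_0+L]$ such that the means of $|b|$ over all intervals $[t-h,t+h]$, $h\le L$, are at most $\kappa$. Start with $h=L$ and halve $h$ until $\kappa h^{2q}<\vartheta\mu$. The first step yields $|\rho(t)|\le\vartheta\mu$, hence $|\Delta(t)|\le\vartheta$. By the Hardy-Littlewood maximal inequality, the proportion of the remaining points $t$ tends to zero in the iterated limit. Since $\vartheta$ is arbitrary, (2.12) follows. □

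## 3 Length of the Central Path

The bound $\mu^{-1}$ in (2.11) is not integrable. To improve it we construct a better splitting (2.8). Bang arcs will go into $k$ and singular arcs into $\Sigma$, leaving essentially a small transition set for $e$.

### 3.1 Nondegeneracy

An index $i$ is called *flat at $t$* if $\sigma_i^{*(j)}(t)=0$ for all $j<2q$.

**Definition 3.1.** The KKT point $v^*$ is *nondegenerate* if the following holds for every $t\in[0,1]$, every nonempty set $F$ of indices flat at $t$, and all signs $\bar u_i\in\{-1,1\}$, $i\notin F$, with $\bar u_i\sigma_i^*(t)\le0$. The linear system

$$
(R^*(t)u+G^*(t))_F=0,\qquad u_i=\bar u_i\quad(i\notin F)
$$

for $u_F$ either

(a) has no solution in $[-1,1]^F$, or

(b) has a positive definite matrix $R^*_{FF}(t)$ and its solution in $(-1,1)^F$.

For $m=1$ this means $|G^*|>|R^*|$ or $R^*>|G^*|$ at each flat point. Where $R^*>0$, it says that the singular control value $-G^*/R^*$ differs from $\pm1$. The condition is void if no flat points exist.

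We use the following classical sublevel set estimate (see Carbery, Christ, and Wright [6]).

**Lemma 3.2.** *Let $j\ge1$, and let $g\in C^j(J)$ satisfy $|g^{(j)}|\ge A>0$ on an interval $J$. Then $\operatorname{meas}\{t\in J:|g(t)|\le s\}\le c_j(s/A)^{1/j}$, where $c_j$ depends only on $j$.*

### 3.2 Approximate Singular Arcs

Put $\varepsilon=\mu^{1/(2q)}$.

**Lemma 3.3.** *Let $v^*$ be nondegenerate. Then $[0,1]$ can be divided into finitely many compact intervals $I$ with the following property for all small $\mu$. Let $J\subset I$ be a compact interval, let $F\ne\emptyset$, and suppose $|\sigma_i|\ge\mu^{1/2}$ on $J$ for all $i\notin F$. Then there are a compact interval $K\subset J$, possibly empty, and $\Sigma\in C_c^\infty(\operatorname{int}K;\mathbb R^F)$ such that*

$$
\|\Sigma^{(q)}\|_2^2+\sum_{i\in F}\int_K\omega_i(\sigma_i-\Sigma_i)^2\,dt\lesssim\mu\varepsilon,\tag{3.1}
$$

$$
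\operatorname{meas}\{t\in J\setminus K:|\sigma_F(t)|\le s\}\lesssim s^{1/(2q)}\qquad\text{for all }s\ge\mu.\tag{3.2}
$$

*The constants do not depend on $J$ or $s$.*

We call $K$ the *core* of $J$.

*Proof.* By compactness it suffices to find a suitable neighborhood $I$ of a given $t_*\in[0,1]$. Put $\bar u_i=-\operatorname{sign}\sigma_i|_J$ for $i\notin F$. By (2.5), $|u_i-\bar u_i|\le\mu^{1/2}\le\varepsilon$ on $J$. For small $I$ and $\mu$ we have $\bar u_i\sigma_i^*(t_*)\le0$. There are finitely many pairs $(F,\bar u)$, and we treat each separately.

If some $i\in F$ is not flat at $t_*$, then some $\sigma_i^{(j)}$ with $j<2q$ is bounded away from zero on $I$. If alternative (a) holds at $t_*$, a vector $c$ strictly separates $0$ from the compact convex set of values $(R^*u+G^*)_F(t_*)$, $u_F\in[-1,1]^F$. Then $c\cdot\sigma_F^{(2q)}$ is bounded away from zero on $J$ by (2.7). In both cases (3.2) holds with $K=\emptyset$, by Lemma 3.2 or, for $j=0$, trivially.

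It remains to treat alternative (b), which takes three steps.

*Step 1: an energy inequality.* For small $I$ and $\mu$, the solution $u^s(t)\in\mathbb R^F$ of $(R(t)u+G(t))_F=0$, $u_i=\bar u_i$ for $i\notin F$, is uniformly Lipschitz on $I$ and stays in a fixed compact subset of $(-1,1)^F$. Extend $-\varphi^{-1}(u^s)$ by constants and mollify it at scale $\varepsilon$. The result $\psi$ satisfies

$$
|\psi|\lesssim1,\qquad|u^s+\varphi(\psi)|\lesssim\varepsilon,\qquad|\psi^{(j)}|\lesssim\varepsilon^{1-j}\quad(1\le j\le2q).
$$

Put $\rho=\sigma_F-\mu\psi$ and $W=\min(|\rho|,|\rho|^2/\mu)$. By (2.7), on $J$,

$$
(-1)^q\rho^{(2q)}=-R_{FF}\big(\varphi(\psi+\rho/\mu)-\varphi(\psi)\big)+O(\varepsilon).
$$

In particular $|\rho^{(2q)}|\lesssim1$. Let $P=R^*_{FF}(t_*)^{-1}$. By shrinking $I$ and $\mu$ we make $PR_{FF}$ as close to the identity as we wish. Then (2.6) gives, with some $c>0$,

$$
(-1)^q\rho\cdot P\rho^{(2q)}\le-2cW+\mathrm{const}\,\varepsilon|\rho|\le-cW+\mathrm{const}\,\mu\varepsilon^2 .\tag{3.3}
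$$

The last inequality holds for $|\rho|\ge\mu$ because $\varepsilon$ is small, and for $|\rho|<\mu$ by Young's inequality.

Define

$$
N(t)=\max_{i\in F,\ j<2q}|\rho_i^{(j)}(t)|^{1/(2q-j)},\qquad s_l=2^l\varepsilon\quad(l\ge0),
$$

and let $K_l$ be the convex hull of $\{t\in J:N(t)\le s_l\}$. These sets increase to $J$. Integrate (3.3) over $K_l$ and integrate by parts $q$ times. The integral of $\rho^{(q)}\cdot P\rho^{(q)}$ is nonnegative. Each boundary term $\rho^{(j)}\cdot P\rho^{(2q-1-j)}$ is $O(s_l^{2q+1})$, because $N\le s_l$ at the endpoints. Since $\mu\varepsilon^2\le s_l^{2q+1}$, we obtain

$$
\int_{K_l}W\,dt\lesssim s_l^{2q+1}.\tag{3.4}
$$

*Step 2: the core.* Put $K=K_0$ and $\Sigma=\mu\chi\psi$. Here $\chi$ is a cutoff supported in $\operatorname{int}K$, equal to $1$ at the points of $K$ with distance more than $\varepsilon$ from $\partial K$, and $|\chi^{(j)}|\lesssim\varepsilon^{-j}$. If $K$ has length at most $2\varepsilon$, we take $\chi=0$. Then

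$$
\|\Sigma^{(q)}\|_2^2\lesssim\mu^2\varepsilon^{1-2q}+\mu^2\varepsilon^{2-2q}\lesssim\mu\varepsilon .
$$

Since $|\sigma_F-\rho|\lesssim\mu$, estimate (2.5) gives $\omega_i\rho_i^2\lesssim\min(\mu,|\rho|^2/\mu)\le W$. Now $\sigma_F-\Sigma=\rho+\mu(1-\chi)\psi$ and $\omega_i\le1/\mu$. So (3.1) follows from (3.4) with $l=0$.

*Step 3: outside the core.* The set $K_{l+1}\setminus K_l$ consists of at most two intervals, on which $N>s_l$. At a point $t_0$ of this set, choose $(i,j)$ to maximize $|\rho_i^{(j)}(t_0)|/s_l^{2q-j}$. The maximum exceeds $1$. By Taylor's formula and $|\rho^{(2q)}|\lesssim1$, there is a fixed $c_0>0$ such that

$$
|\rho_i^{(j)}(t)|\ge\tfrac12s_l^{2q-j}\qquad\text{for }t\in J,\ |t-t_0|\le c_0s_l .
$$

Therefore every interval $J'\subset K_{l+1}\setminus K_l$ of length at most $c_0s_l$ satisfies

$$
\operatorname{meas}\{t\in J':|\rho|\le s\}\lesssim s_l\min\big\{1,(s/s_l^{2q})^{1/(2q-1)}\big\}\qquad(s>0).\tag{3.5}
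$$

For $1\le j\le2q-1$ this follows from Lemma 3.2. For $j=0$ the set is empty unless $s\ge s_l^{2q}/2$.

Apply (3.5) with $s=c_1s_l^{2q}$ and a small fixed $c_1\in(0,1)$. If $J'$ has length $c_0s_l$, then $|\rho|>c_1s_l^{2q}$ on at least half of $J'$. There $W\ge c_1^2s_l^{2q}$, since $s_l^{2q}\ge\mu$. Thus $J'$ contributes at least a fixed multiple of $s_l^{2q+1}$ to $\int_{K_{l+1}}W$. By (3.4), the set $K_{l+1}\setminus K_l$ is a union of a *bounded* number of intervals of length at most $c_0s_l$. Hence (3.5) holds for this whole set.

Now sum over $l$. The terms with $s_l^{2q}\le s$ increase geometrically, and the others decrease geometrically. This gives $\operatorname{meas}\{t\in J\setminus K:|\rho|\le s\}\lesssim s^{1/(2q)}$. Since $|\sigma_F-\rho|\lesssim\mu$, (3.2) follows. □

### 3.3 The Main Estimate

Put $S_0=0$, $S_l=2q+(2q)^2+\dots+(2q)^l$, and

$$
\theta=\frac1{4S_m-2}.\tag{3.6}
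$$

**Lemma 3.4.** *If $v^*$ is nondegenerate, then for small $\mu$ there is a splitting (2.8) with $M\lesssim\mu^{1/2+\theta}$ and $\|k\|_2\lesssim\mu^{1/2}$.*

*Proof.* The thresholds $\kappa_l=\mu^{2\theta S_l}$ decrease in $l$ and satisfy

$$
\kappa_0=1,\qquad\kappa_m=\mu^{1/2+\theta}\ge\mu,\qquad\varepsilon\le\kappa_{l+1}^{1/(2q)}=\mu^{2\theta}\kappa_l\quad(l<m).\tag{3.7}
$$

Moreover, $\kappa_{m-1}\ge\mu^{-2\theta}\kappa_m^{1/2}\ge\mu^{1/2-\theta}$.

A *cell of level* $l<m$ is a pair $(J,F)$, where $J$ is a compact subinterval of one of the intervals $I$, the set $F$ has $m-l$ elements, and $|\sigma_i|\ge\kappa_l/2$ on $J$ for $i\notin F$. For small $\mu$, Lemma 3.3 applies to every cell. We start with the cells $(I,\{1,\dots,m\})$ of level $0$ and process a cell of level $l$ as follows.

- On its core $K$, take $\Sigma_F$ from Lemma 3.3 and put $k_i=\omega_i\sigma_i$ for $i\notin F$.
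- If $l<m-1$, cut $J\setminus K$ into at most $2+|J|/(c\kappa_{l+1})$ intervals of length at most $c\kappa_{l+1}$. Here $c$ is so small that $\sigma$ varies by at most $\kappa_{l+1}/2$ on each. If an interval contains a point with $|\sigma_i|\ge\kappa_{l+1}$ for some $i\in F$, choose one such $i$; the closure of the interval and $F\setminus\{i\}$ form a cell of level $l+1$. The other intervals are *discarded*.
- If $l=m-1$ and $F=\{i\}$, discard $\{t\in J\setminus K:|\sigma_i|\le\kappa_m\}$. On the rest of $J\setminus K$ put $k=\omega\sigma$.

All values of $k$ and $\Sigma$ not specified are zero, and $e$ is defined by (2.8).

Cells of the same level do not overlap. By induction there are $O(1/\kappa_l)$ cells of level $l$. By (3.2), each of them discards a set of measure $O(\kappa_{l+1}^{1/(2q)})$. The total discarded measure is thus $O(\mu^{2\theta})$ by (3.7), and $\omega_ie_i^2=\omega_i\sigma_i^2\le\mu$ there. Outside the discarded sets and the cores, $e=0$. Each core contributes $O(\mu\varepsilon)$ by (3.1), and $\varepsilon/\kappa_l\le\mu^{2\theta}$. Altogether,

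$$
\|\Sigma^{(q)}\|_2^2+\|\omega^{1/2}e\|_2^2\lesssim\mu^{1+2\theta}.
$$

We have $|k_i|\le\mu/|\sigma_i|$ by (2.5). The components with $i\notin F$ therefore satisfy $|k_i|\le2\mu/\kappa_{m-1}\le2\kappa_m$. For the remaining component in a cell of level $m-1$, estimate (3.2) gives

$$
\int_J|k_i|\,dt\le\mu\int_{\kappa_m}^\infty\operatorname{meas}\{t\in J\setminus K:|\sigma_i|\le s\}\,\frac{ds}{s^2}\lesssim\mu\kappa_m^{1/(2q)-1}.
$$

Summing over these $O(1/\kappa_{m-1})$ cells yields $O(\mu^{1+2\theta}/\kappa_m)=O(\kappa_m)$. Hence $\|k\|_1\lesssim\kappa_m$. Finally, $\|k\|_\infty\lesssim\mu/\kappa_m$, so $\|k\|_2^2\lesssim\mu$. □

**Theorem 3.5.** *Let $v(\mu)$ be a bounded central path of (2.1) that satisfies (A1) and (A2), and let its limit $v(0)$ be nondegenerate. Then, with $\theta$ from (3.6),*

$$
\|v'(\mu)\|_{V_2}\le\mathrm{const}\,\mu^{\theta-1},\qquad[v(\mu)-v(0)]\le\mathrm{const}\,\mu^{1/2+\theta}.
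$$

*In particular, the path has finite length in $V_2$, and*

$$
\|v(\mu)-v(0)\|_{V_2}\le\int_0^\mu\|v'(s)\|_{V_2}\,ds\le\mathrm{const}\,\mu^\theta .
$$

**Remark 3.6.** For $m=1$ we have $\theta=1/(8q-2)$. For the single-input systems of Remark 2.1, the theorem thus gives the length $O(\mu^{1/6})$ and the error $O(\mu^{2/3})$ in the seminorm $[\,\cdot\,]$.

*Proof.* Insert the splitting of Lemma 3.4 into (2.9) and use $\|\omega\|_\infty\le1/\mu$. This gives $[\hat v]\lesssim\mu^{1/2+\theta}$ and $\|\hat v\|_{V_2}\lesssim\mu^\theta$ for small $\mu$, and by smoothness on all of $(0,\mu_0]$. Divide by $\mu$ and integrate. □

## 4 Existence and Local Uniqueness

Like the hypotheses of [16], conditions (A1) and (A2) refer to a path that is already given. We now obtain the path from conditions at a single KKT point $v^*$. In this section the initial state is fixed and the terminal state is free, that is, $r=y(0)-y_0$.

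Let $\mathcal H$ be the space of functions $h:\mathbb R\to\mathbb R^m$ that vanish for $t<0$, are square integrable on $(0,1)$, and are polynomials of degree less than $q$ for $t>1$. Its norm is that of $L_2(0,2)$.

A control variation $k$, extended by zero, has a $q$-fold primitive $h\in\mathcal H$. We put $|k|_-=\|h\|_{\mathcal H}$, so that $|k|_-\lesssim\|k\|_1$. For variations with $\delta y(0)=0$, the norm $|\delta u|_-$ is equivalent to $|\delta x|_*$. The form $Q$ extends to $\mathcal H$ if $\delta\zeta(1)$ is read off from the polynomial part. We write its arguments as $k$ or $h$, whichever is convenient.

Let $Z_i=\{t\in[0,1]:\sigma_i^*(t)=0\}$. We call $h\in\mathcal H$ *critical* if each distribution $h_i^{(q)}$ is supported in $Z_i$ and, near every simple zero $\tau$ of $\sigma_i^*$, is a multiple $c_{i\tau}\delta_\tau$ of the Dirac measure. We assume:

- **(S1)** For every $t$, the matrix $R^*_{FF}(t)$ is positive definite for $F=\{i:\sigma_i^*(t)=\dot\sigma_i^*(t)=0\}$, whenever this set is nonempty.
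- **(S2)** Every critical $h\ne0$ satisfies
$$
\Omega(h):=Q^*(h,h)+\tfrac12\sum_{i,\tau}|\dot\sigma_i^*(\tau)|\,c_{i\tau}^2>0 .
$$

The sum extends over the simple zeros and may be infinite. If all zeros are simple, (S1) is void and (S2) is a finite dimensional test of the kind used in [1, 12].

Consider the convex sets

$$
\mathcal U_d=\{U\in L_\infty:|U_i|\le3,\ |U-u^*|_-\le d\}.
$$

By the Arzelà-Ascoli theorem, the functions $\zeta$ generated by $U\in\mathcal U_d$ are uniformly close to $\zeta^*$ if $d$ is small. Then the state, the adjoint, the switching function $\sigma[U]$, and the form $Q_U$ are well defined. As $d\to0$, we have $\sigma[U]\to\sigma^*$ in $C^1$ and $Q_U\to Q^*$ in the norm of forms on $\mathcal H$, uniformly on $\mathcal U_d$. By (2.10),

$$
\int_0^1(\sigma'[U]k)\cdot\tilde k\,dt=Q_U(k,\tilde k).
$$

We connect $u^*$ to a central point by a homotopy. Put

$$
e_{\mu,i}=-\mu\,\varphi^{-1}\big((1-\mu^{1/4})u_i^*\big)\,1_{Z_i},\qquad g_\mu=u^*+\varphi\big((\sigma^*+e_\mu)/\mu\big).
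$$

Since $\varphi^{-1}(x)=2x/(1-x^2)$, we have $|e_{\mu,i}|\le2\mu^{3/4}$. Also $|g_{\mu,i}|\le2$, and $\|g_\mu\|_1\to0$ by dominated convergence. The equation

$$
U=s\,g_\mu-\varphi\big((\sigma[U]+s\,e_\mu)/\mu\big),\qquad0\le s\le1,\tag{4.1}
$$

is solved by $u^*$ for $s=1$, and it describes the central points for $s=0$.

For $U_0,U_1\in\mathcal U_d$ and $s_0,s_1\in[0,1]$, let $\bar Q$ be the mean of $Q_U$ over the segment from $U_0$ to $U_1$. Let $\bar\omega$ be the mean of $\mu^{-1}\varphi'(\cdot/\mu)$ over the segment from $\sigma[U_0]+s_0e_\mu$ to $\sigma[U_1]+s_1e_\mu$.

**Lemma 4.1.** *Assume (S1) and (S2). If $d$ and $\mu$ are small, then, uniformly in $U_0,U_1,s_0,s_1$, and $k\in L_2$,*

$$
\bar Q(k,k)+\|\bar\omega^{-1/2}k\|_2^2\gtrsim|k|_-^2+\|\bar\omega^{-1/2}k\|_2^2 .
$$

*Proof.* Since $\bar Q$ is bounded, it suffices to bound the left hand side below by a multiple of $|k|_-^2$. If this fails, there are $d_n,\mu_n\to0$ and $k_n$ with $|k_n|_-=1$ such that

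$$
\limsup_n\big(Q^*(h_n,h_n)+E_n\big)\le0,\qquad E_n=\|\bar\omega_n^{-1/2}k_n\|_2^2,\tag{4.2}
$$

where $h_n$ is the primitive of $k_n$. Then $E_n$ is bounded, and we may assume $h_n\rightharpoonup h$ in $\mathcal H$. For every interval $I\subset[0,1]$,

$$
\Big(\int_I|k_{n,i}|\Big)^2\le\int_I\bar\omega_{n,i}\ \int_Ik_{n,i}^2/\bar\omega_{n,i}.
$$

If $I$ is compact and disjoint from $Z_i$, then $\int_I\bar\omega_{n,i}\to0$ by (2.5). If $I$ is a small neighborhood of a simple zero $\tau$ of $\sigma_i^*$, then $e_{\mu,i}=0$ almost everywhere on $I$. A change of variables and $\int_{\mathbb R}\varphi'=2$ then give

$$
\limsup_n\int_I\bar\omega_{n,i}\le2/\min_I|\dot\sigma_i^*| .
$$

Thus $k_{n,i}\to0$ locally in $L_1$ off $Z_i$, and $k_{n,i}$ is bounded in $L_1$ near $\tau$. It follows that $h$ is critical, with $c_{i\tau}=\lim\int_Ik_{n,i}$. Shrinking the neighborhoods of finitely many simple zeros, and then exhausting all of them, we obtain

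$$
\liminf_nE_n\ge\tfrac12\sum_{i,\tau}|\dot\sigma_i^*(\tau)|\,c_{i\tau}^2 .
$$

The variations of $\xi$ converge uniformly and the polynomial parts of $h_n$ converge, so

$$
Q^*(h_n,h_n)=Q^*(h,h)+\int_0^1(h_n-h)\cdot R^*(h_n-h)\,dt+o(1).
$$

Fix $t$, and let $F$ be as in (S1). Near $t$, the components $h_{n,i}$ with $i\notin F$ are bounded in $W_1^q$ and hence converge strongly in $L_2$, while $R^*_{FF}$ is uniformly positive definite. Using a finite partition of $[0,1]$, we bound the last integral below by $c\|h_n-h\|_{\mathcal H}^2+o(1)$ with $c>0$. Now (4.2) yields

$$
\Omega(h)+c\,(1-\|h\|_{\mathcal H}^2)\le0 .
$$

This is false for $h=0$. For $h\neq0$ it contradicts (S2), since $\|h\|_{\mathcal H}\le1$. □

**Theorem 4.2.** *Let $r=y(0)-y_0$, and let the KKT point $v^*$ satisfy (S1) and (S2). There are $d,\mu_0>0$ such that for each $\mu\in(0,\mu_0]$ exactly one central point satisfies $|u-u^*|_-\le d$. These points form a bounded central path that satisfies (A1) and (A2) and converges to $v^*$ in $V_2$. If $v^*$ is also nondegenerate, the estimates of Theorem 3.5 hold.*

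*Proof.* Fix $d$ as in Lemma 4.1. Let $U_0,U_1\in\mathcal U_d$ solve (4.1) with the parameters $s_0,s_1$, and put $k=U_1-U_0-(s_1-s_0)g_\mu$. Then

$$
k=-\bar\omega\big(\sigma[U_1]-\sigma[U_0]+(s_1-s_0)e_\mu\big).
$$

Testing with $k/\bar\omega$ gives

$$
\bar Q(k,k)+\|\bar\omega^{-1/2}k\|_2^2=-(s_1-s_0)\Big(\bar Q(g_\mu,k)+\int_0^1e_\mu\cdot k\,dt\Big).
$$

Since $\|\bar\omega^{1/2}e_\mu\|_2\lesssim\mu^{1/4}$, Lemma 4.1 implies

$$
|U_1-U_0|_-\lesssim|s_1-s_0|\,\big(\|g_\mu\|_1+\mu^{1/4}\big).\tag{4.3}
$$

Hence (4.1) has at most one solution in $\mathcal U_d$ for each $s$. Comparison with $u^*$ shows that, for small $\mu$, every such solution satisfies $|U-u^*|_-\le d/2$.

Fix such a $\mu$, and consider the set of $s\in[0,1]$ for which (4.1) has a solution in $\mathcal U_d$. It contains $1$. It is closed, because $\mathcal U_d$ is weakly\* sequentially compact and weak\* convergence of $U$ implies uniform convergence of $\sigma[U]$.

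The set is also open. The linearization $k\mapsto k+\bar\omega\sigma'[U]k$, formed with $U_0=U_1=U$ and $s_0=s_1=s$, is a compact perturbation of the identity on $L_\infty$, and it is injective by Lemma 4.1. So the implicit function theorem applies. The neighboring solutions remain in $\mathcal U_d$, since (4.1) implies $|U_i|\le3$.

Thus a solution exists for $s=0$. By the implicit function theorem and uniqueness, it depends continuously on $\mu$. The resulting path is bounded. It satisfies (A1) with $\delta u=0$, $\delta y(0)=b$, and it satisfies (A2) by Lemma 4.1. Theorem 2.5 applies, and (4.3) identifies the limit as $v^*$. □

## 5 Examples

**Fuller's problem.** Let $m=1$ and $q=2$. Minimize

$$
\frac12\int_0^1z^2\,dt+\frac12|\zeta(1)|^2\qquad\text{subject to}\qquad\ddot z=u,\quad|u|\le1,\quad\zeta(0)=y_0 .
$$

For small $y_0\ne0$, Fuller's trajectory reaches the origin before $t=1$ after infinitely many switchings and then stays there [9, 17]. It solves this problem too, since its terminal cost is zero. Here $R=1$, $G=0$, and $Q$ is coercive on $\mathcal H$. So (S1), (S2), and nondegeneracy hold, and Theorem 4.2 gives $\|v'(\mu)\|_{V_2}\lesssim\mu^{-13/14}$.

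**A moving switching point.** The worst case for $m=1$ arises from an interaction of two zeros of the switching function. At a flat zero, the barrier perturbs the state by much more than $\mu$. This perturbation displaces a simple switching point elsewhere, and a moving steep front is fast in $L_2$.

Let $m=1$ and $q\ge1$, and consider

$$
\min\ \int_0^1gu\,dt+\frac12\Big(\int_0^1u\,dt\Big)^2,\qquad z^{(q)}=u,\quad\zeta(0)=0,\quad|u|\le1.\tag{5.1}
$$

The function $g$ is smooth, nonnegative on $[0,\frac14]$, positive on $(\frac14,\frac12)$, and negative on $(\frac12,1]$, with $\dot g(\frac12)\ne0$. Integration by parts puts (5.1) into the form (2.1), with $R=0$ and $G=(-1)^qg^{(2q)}$.

**Proposition 5.1.** *In each of the following cases, (5.1) has a unique central path, which is bounded and satisfies (A1) and (A2). For small $\mu$:*

1. *If $g(t)=t^{2q}(1-2t)$, the limit is nondegenerate, and with $\theta=1/(8q-2)$,*
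$$\|v'(\mu)\|_{V_2}\approx\mu^{\theta-1},\qquad[v(\mu)-v(0)]\approx\mu^{1/2+\theta}.$$
2. *If $g=0$ on $[0,\frac14]$, then $\|v'(\mu)\|_{V_2}\approx\mu^{-1}$ and $[v(\mu)-v(0)]\approx\mu^{1/2}$. The path converges in $V_2$ but has infinite length.*

*Proof.* The switching function is $\sigma=g+s$, where $s=\int_0^1u\,dt=z^{(q-1)}(1)$. Central points correspond to zeros of the strictly increasing function

$$
T(s)=s+\int_0^1\varphi((g+s)/\mu)\,dt .
$$

There is exactly one zero $s(\mu)$. It is smooth in $\mu$, and $|s(\mu)|\le1$.

Put $P(s)=\int_0^{3/8}(g+s)^{-1}dt$ for $s>0$, and define $\kappa>0$ by $\kappa=\mu P(\kappa)$. In case 1, $P(s)\approx s^{1/(2q)-1}$ for small $s$, so $\kappa\approx\mu^{2q/(4q-1)}=\mu^{1/2+\theta}$. In case 2, $P(s)\approx1/s$, so $\kappa\approx\mu^{1/2}$. In both cases $\mu|\log\mu|=o(\kappa)$.

Let $s\approx\kappa$ and $b=2/|\dot g(\frac12)|$. Then $\int_0^1\operatorname{sign}(g+s)\,dt=bs+o(\kappa)$. The difference $\operatorname{sign}(g+s)-\varphi((g+s)/\mu)$ has the integral $\mu P(s)+o(\kappa)$ over $[0,\frac38]$, because $x(1-\varphi(x))\to1$ as $x\to\infty$. Its integral over $[\frac38,1]$ is $O(\mu|\log\mu|)$ by (2.5). Thus

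$$
T(s)=(1+b)s-\mu P(s)+o(\kappa).
$$

This is negative at $s=\kappa/(2+2b)$ and positive at $s=\kappa$. Hence $s(\mu)\approx\kappa$ and $\sigma^*=g$. In case 1 the only flat point is $t=0$, where $|G^*|>0=R^*$, so the limit is nondegenerate.

Splitting the integrals at $3/8$ again, we obtain from (2.5)

$$
\int_0^1\omega\,dt\lesssim\frac{\mu P(s)}s+1\lesssim1,\qquad\int_0^1\omega\sigma\,dt\approx\kappa .
$$

For $\delta y(0)=0$, the first bound gives $|\delta x|_*\lesssim\|\delta u\|_1\lesssim\|\omega^{-1/2}\delta u\|_2$. Since $Q\ge0$, (A2) follows. Condition (A1) holds with $\delta u=0$.

Integrating $\hat u=-\omega(\hat s-\sigma)$ yields $\hat s\,(1+\int\omega)=\int\omega\sigma$, so $\hat s\approx\kappa$. Near $t=\frac12$ there is an interval of length $\approx\mu$ on which $|\sigma|\le\mu$. There $\omega\approx1/\mu$, and hence $|\hat u|\approx\kappa/\mu$. Therefore

$$
\|u'(\mu)\|_2\gtrsim\kappa\mu^{-3/2},\qquad[v(\mu)-v(0)]\ge s(\mu)\gtrsim\kappa .
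$$

These are the asserted lower bounds. The upper bounds are those of Theorem 3.5 in case 1 and of Corollary 2.3 in case 2. Convergence follows from Theorem 2.5. □

## Conclusion

For problems of the form (2.1), coercivity in the norm of the integrated control, together with uniform surjectivity, is enough to continue a bounded central path to a KKT point in $V_2$. If the limit is nondegenerate, the path has finite length, even when the limit control has singular arcs or chatters. For a single control, the exponents for the derivative and for the seminorm $[\,\cdot\,]$ are optimal within this class.

We do not claim that the resulting bound on the distance $\|v(\mu)-v(0)\|_{V_2}$ is optimal, nor the exponent for several controls. Noncommuting control fields and state constraints, and with the latter the windshear problem of [16], remain outside the present analysis.

## Appendix: Comparison with Coercivity in the Control Norm

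In [16, Theorem 2.8], a constraint is called *nearly active* at $t$ if $w(t)\le\varrho\,\eta(t)$, for a fixed $\varrho>0$. Let $C$ collect the linearized equality constraints and the nearly active constraints. Let $A$ be the Hessian of the Lagrangian, augmented by the terms $(\eta/w)\,\delta u_i^2$ of the other constraints. The hypotheses of that theorem are posed in $X_2=L_2\times W_2^1$, uniformly along the path: $C$ has a bounded right inverse, and $A$ is positive semidefinite on $X_2$ and coercive on $\ker C$.

**Proposition A.1.** *If a bounded central path of (2.1) satisfies these hypotheses, then (A1) and (A2) hold and $\|\omega\|_\infty\lesssim1$. The limit control is constant and equal to a vertex of $[-1,1]^m$.*

In this situation (2.11) returns the bound $\|v'(\mu)\|_{V_2}\lesssim\mu^{-1/2}$ of [16].

*Proof.* The right inverse provides a variation with $r'\delta x=b$ and $\|\delta x\|_{X_2}\lesssim|b|$, such that $\delta u_i$ vanishes wherever a bound on $u_i$ is nearly active. Elsewhere $1/\omega_i\le2/\varrho$. This proves (A1).

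Let $\delta x$ be a variation with $r'\delta x=0$, and put $s=\|C\delta x\|$. Then $\delta x$ lies within distance $O(s)$ of $\ker C$, so

$$
A(\delta x,\delta x)\ge c\|\delta x\|_{X_2}^2-\mathrm{const}\,s^2
$$

with some $c>0$. We also have $A(\delta x,\delta x)\ge0$ and $B(\delta x,\delta x)\ge A(\delta x,\delta x)+s^2/\varrho$. Together these give $B(\delta x,\delta x)\gtrsim\|\delta x\|_{X_2}^2$, and hence (A2).

If a bound on $u_i$ is nearly active at $t$, then $\omega_i(t)\le\varrho$. Otherwise neither bound is nearly active in a neighborhood of $t$, which we may take arbitrarily small. Choose a sequence of variations in $\ker C$ with $\delta y(0)=0$ whose controls are orthonormal, supported in this neighborhood, and zero except for component $i$. This is possible because $r'\delta x=0$ imposes only finitely many conditions. The states of these variations tend to zero uniformly, so coercivity of $A$ implies $1/\omega_i(t)\gtrsim1$.

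Thus $\|\omega\|_\infty\lesssim1$. For small $\mu$, (2.5) then gives $|\sigma_i|\gtrsim\mu^{1/2}$ on $[0,1]$. Each $\sigma_i$ therefore has a constant sign, and $u_i(\mu)$ is uniformly within $O(\mu^{1/2})$ of one of its two bounds. □
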